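# The Cost of Witnessing Certain Answers to Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain database may contain several facts with the same primary key value. Such facts form a block, and a repair picks one fact from every block. A Boolean conjunctive query $q$ can hold in every repair even though no single set of facts witnesses it in all of them. Suppose that $q$ holds in every repair, that one unknown repair is the true one, and that a question reveals the true fact of one block. How many questions are needed to exhibit a witness in the true repair?

We answer this for every fixed $q$ without self-join. On databases with $n$ blocks, the worst-case number of questions is bounded if the attack graph of $q$ is acyclic, $\Theta(\log n)$ if it has cycles and all of them are weak, and $\Theta(n)$ if it has a strong cycle. No complexity-theoretic assumption is needed. If all cycles are weak and terminal, the number is $\ell\log_2 n+O(1)$, where $\ell$ is the number of cycles. Finally, we let the true facts be drawn independently with known probabilities. A bounded expected number of questions then suffices if and only if there is no strong cycle.

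## 1 Introduction

When two facts share a primary key value, at most one of them can be right. A database that admits such conflicts is called *uncertain*. Its facts fall into *blocks*, one for each relation and key value, and a *repair* keeps one fact of each block. In consistent query answering [2], a Boolean query $q$ is accepted if it holds in all repairs. The problem of deciding this is denoted $\mathsf{CERTAINTY}(q)$.

$$
\begin{array}{c|ll}
R&\underline{\text{person}}&\text{session}\\\hline
&\text{Ann}&1\\\hline
&\text{Bob}&1\\
&\text{Bob}&2\\\hline
&\text{Cid}&2
\end{array}
\qquad\qquad
\begin{array}{c|ll}
S&\underline{\text{session}}&\text{person}\\\hline
&1&\text{Ann}\\
&1&\text{Bob}\\\hline
&2&\text{Bob}\\
&2&\text{Cid}
\end{array}
$$

*Figure 1: Two uncertain lists of session chairs. Lines separate blocks.*

The database of Fig. 1 has eight repairs. Each satisfies $\exists x\exists y\,(R(\underline{x},y)\land S(\underline{y},x))$, so the two lists certainly agree on some chair. A user who hears this will ask: on which one? The database cannot tell, because no pair of matching facts lies in all repairs. Some conflicts must be resolved, for instance by asking the people involved. Here two questions suffice: ask which session Bob chairs, and then ask for the true entry of that session.

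This paper determines how many questions are needed in general. We write $W_q(n)$ for the worst-case number, over databases with at most $n$ blocks in which $q$ is certain. Throughout, "query" means a Boolean conjunctive query without self-join, $k$ is its number of atoms, and logarithms have base 2. Queries need not have a join tree.

Wijsen [19] divided the cycles of the attack graph of a query into weak and strong ones, in order to separate tractable from intractable cases of $\mathsf{CERTAINTY}(q)$. We show that the same division governs $W_q(n)$, a quantity in which computation is free. The contributions are as follows.

1. If the attack graph is acyclic, then $W_q(n)\le k$. If it has cycles and all are weak, then $W_q(n)=\Theta(\log n)$. If it has a strong cycle, then $W_q(n)=\Theta(n)$. These are Theorems 1, 2 and 3. The lower bounds also hold for randomized strategies. The main result is the logarithmic upper bound, which holds for blocks of any size.
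2. If there are $\ell$ cycles, all weak and terminal, then $W_q(n)=\ell\log n+O(1)$ (Theorem 4). The cycle queries of length $s$ studied in [19] have $W_q(n)\ge(s-1)\log n-O(s\log s)$ (Theorem 5).
3. For queries without strong cycle, the fixpoint algorithm of Figueira et al. [7], run on sets of $O(k^3)$ facts, can be stopped after $O(k^3\log n)$ stages (Corollary 1). This also gives a new proof that $\mathsf{CERTAINTY}(q)$ is in **P** for these queries.
4. Suppose that blocks are independent and their probabilities are known. Without a strong cycle, $ek^2$ questions suffice in expectation. With a strong cycle, $\Omega(\log n/\log\log n)$ questions can be necessary (Theorems 6 and 7).

Section 2 reviews related work, and Sections 3 and 4 give definitions. Sections 5 and 6 prove the lower and upper bounds. Section 7 treats probabilities, and Section 8 lists open problems. Three proofs are in an Appendix.

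## 2 More Related Work

The study of $\mathsf{CERTAINTY}(q)$ began with Fuxman and Miller [8]. For queries with a join tree, Wijsen characterized first-order expressibility by means of attack graphs [18]. He then proved that strong cycles cause **coNP**-hardness and conjectured that all other cases are tractable [19]. Queries with two atoms had been classified by Kolaitis and Pema [12]. Koutris and Wijsen proved the conjecture for all queries without self-join [14], and later placed the tractable cases in logarithmic space [15].

The closest work is that of Figueira, Padmanabha, Segoufin and Sirangelo [7]. They solve all these tractable cases with one fixpoint computation on sets of $k$ facts. They bound its number of steps by a polynomial, and show that it is bounded exactly in the first-order cases. A derivation of depth $d$ in their algorithm can be read as a strategy with $d$ questions. The bounded case of our classification is thus implicit in [7, 14, 18]. We know of no earlier sublinear bound that covers all queries without strong cycle.

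Asking an oracle about uncertain tuples has been studied in [1, 5]. There the aim is to learn *whether* a query is true. In our setting its truth is known, and the aim is to locate a witness. This is a total search problem in the decision tree model of Lovász et al. [16].

Our upper bounds use families of events in which any two dependent events exclude each other. In work on the Lovász Local Lemma [6], such families are called extremal [9]. Induced cycles of dependency graphs are known to matter for the tightness of that lemma [11]. Our Lemma 7 generalizes the use of long directed cycles in [19, Theorem 4], which was developed further in [14, 15].

## 3 Preliminaries

**Atoms and queries.** An *atom* has the form $R(\underline{\vec x},\vec y)$, where the arguments are variables or constants and the primary key is underlined. For an atom $F$, the set $\mathsf{key}(F)$ contains its underlined variables and $\mathsf{vars}(F)$ contains all its variables. A *fact* is an atom without variables. A *query* is a finite set of atoms with distinct relation names, read as an existentially quantified conjunction. A *valuation* maps a set of variables to constants and leaves all other symbols unchanged.

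**Blocks, repairs, and witnesses.** An *uncertain database* $\mathbf{db}$ is a finite set of facts. Two facts are *key-equal* if they have the same relation name and primary key value. The classes of this equivalence are the *blocks*. A *repair* consists of one fact from each block. A *witness* for $q$ is a set $\theta(q)\subseteq\mathbf{db}$, where $\theta$ is a valuation. We call $\mathbf{db}$ *certain* for $q$ if every repair includes a witness.

Two simple facts will be used without mention. A certain database stays certain if a block is reduced to one of its facts. A database that is not certain cannot become certain by the deletion of a block.

**Strategies.** Let $\mathbf{db}$ be certain for $q$, and let $\mathbf r$ be an unknown repair. A *question* names a block, and its *answer* is the fact of $\mathbf r$ in that block. A fact is *known* if it has been given as an answer or is alone in its block.

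A *strategy* is a decision tree of questions in which the known facts at every leaf include a witness. It may depend on $\mathbf{db}$, and repeated questions are skipped. The *cost* of $\mathbf{db}$ is the least depth of a strategy.

**Definition 1.** $W_q(n)$ is the largest cost of a database that is certain for $q$ and has at most $n$ blocks.

Clearly $W_q(n)\le n$. The databases in our lower bounds have at most $n$ facts, so all results remain true if $n$ counts facts instead of blocks.

## 4 Attack Graph

We use the definition of [14], which extends that of [18, 19] to queries without a join tree. Let $\mathcal K(q)$ be the set of functional dependencies $\mathsf{key}(F)\to\mathsf{vars}(F)$ for $F\in q$. Let $F^{+}$ be the closure of $\mathsf{key}(F)$ under $\mathcal K(q\setminus\{F\})$, and let $F^{\boxplus}$ be its closure under $\mathcal K(q)$.

**Definition 2.** An atom $F$ *attacks* an atom $G\ne F$, written $F\rightsquigarrow G$, if there is a sequence of atoms from $F$ to $G$ in which any two consecutive atoms share a variable outside $F^+$. The attacks are the edges of the *attack graph*. An attack $F\rightsquigarrow G$ is *weak* if $\mathsf{key}(G)\subseteq F^\boxplus$, and *strong* otherwise. A cycle is *strong* if it contains a strong attack, and *weak* otherwise. It is *terminal* if no attack leads from it to an atom outside it.

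**Example 1.** The query of Fig. 1 has one cycle, which is weak. The query
$$q_0=\{R_0(\underline x,y),\ S_0(\underline{y,z},x)\}$$
has a strong cycle.

The last and the first step of an attacking sequence show that
$$F\rightsquigarrow G\quad\text{implies}\quad \mathsf{key}(G)\not\subseteq F^+\ \text{ and }\ \mathsf{vars}(F)\not\subseteq F^+.\tag{1}$$

**Lemma 1** ([14, Lemmas 3 and 4]). *If $F\rightsquigarrow G\rightsquigarrow H$ for distinct atoms, then $F\rightsquigarrow H$ or $G\rightsquigarrow F$. An attack graph with a cycle has a cycle of length 2. An attack graph with a strong cycle has a strong cycle of length 2.*

The next lemma is also known [14, 19].

**Lemma 2.** *Let $Q\subseteq q$, and let $\theta$ be a valuation over $\mathsf{vars}(Q)$. Every attack in $\theta(q\setminus Q)$ comes from an attack in $q$, and is weak if the latter is weak.*

**Proof.** The atoms of $\theta(Q)$ have no variables, so they play no part in the attack graph of $\theta(q)$. A derivation of a functional dependency stays valid when the variables of $Q$ are erased everywhere. Hence $F^+$ and $F^\boxplus$ lose only erased variables, which gives both claims. ∎

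## 5 Lower Bounds

For a finite set $\mathcal T$ of triples, let
$$\mathbf{db}_0(\mathcal T)=\{R_0(\underline a,b),\ S_0(\underline{b,c},a)\mid(a,b,c)\in\mathcal T\}.$$
The reductions of [19, Theorem 2] and [14] preserve questions as well as certainty. The following lemma records this; it is proved in the Appendix.

**Lemma 3.** *Assume that the attack graph of $q$ has a strong cycle, or that it has a cycle and all triples in $\mathcal T$ have the same third component. Then there are a database $\mathbf{db}$ with at most $k|\mathcal T|$ facts and an injection $f:\mathbf{db}_0(\mathcal T)\to\mathbf{db}$ such that:*

1. *$f$ maps blocks onto blocks, and every fact outside its image is alone in its block;*
2. *if $\mathbf{db}_0(\mathcal T)$ is certain for $q_0$, then $\mathbf{db}$ is certain for $q$; and*
3. *every witness for $q$ includes the image of a witness for $q_0$.*

Thus the repairs of the two databases correspond bijectively, and a strategy for $\mathbf{db}$ yields a strategy for $\mathbf{db}_0(\mathcal T)$ with no more questions.

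Each of the next two proofs bounds the expected number of questions under one fixed distribution on repairs. The bounds therefore also hold for randomized strategies.

**Theorem 1.** *If the attack graph of a query $q$ has a cycle, then $W_q(n)\ge\log\lfloor n/k\rfloor$ for $n\geq k$, even with blocks of at most two facts.*

**Proof.** Let $m=\lfloor n/k\rfloor$, and consider the path with vertices $0,1,\dots,m$. For each edge, with even endpoint $a$ and odd endpoint $b$, put $(a,b,0)$ in $\mathcal T$.

In a repair of $\mathbf{db}_0(\mathcal T)$, each vertex chooses an incident edge. A witness is an edge chosen by both its endpoints. There are more vertices than edges, so the database is certain.

For each edge, take the repair in which all vertices point toward that edge. That edge is its only witness, so these $m$ repairs reach distinct leaves of any strategy. The tree is binary, so these leaves have average depth at least $\log m$. Now apply Lemma 3. ∎

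The next proof uses Tseitin's parity formulas on expanders, as in [17].

**Theorem 2.** *If the attack graph of a query $q$ has a strong cycle, then $W_q(n)=\Theta(n)$, even with blocks of at most three facts.*

**Proof.** By [3], there is a constant $h>0$ with the following property. For every large even $N$, there is a 3-regular graph $(V,E)$ on $N$ vertices in which at least $h|X|$ edges leave every set $X$ of at most $N/2$ vertices.

Fix $\chi:V\to\{0,1\}$ with odd sum. An assignment $\xi\in\{0,1\}^E$ *violates* a vertex $v$ if $\sum_{e\ni v}\xi(e)\not\equiv\chi(v)\pmod 2$. Summing over $V$ shows that every assignment violates some vertex. Let $\mathcal T$ contain:

- $((e,i),\,0,\,e)$ for every edge $e$ and $i\in\{0,1\}$;
- $((e,\beta(e)),\,1,\,(v,\beta))$ for every vertex $v$, every edge $e\ni v$, and every assignment $\beta$ to the three edges at $v$ that violates $v$.

Then $|\mathcal T|=15N$. Consider a repair without a witness. For every edge $e$, its choice in the $S_0$-block with key $(0,e)$ forces it to contain $R_0(\underline{(e,i)},1)$ for some $i$. Call this value $\xi(e)$. The assignment $\xi$ violates a vertex $v$, with local assignment $\beta$. Every fact in the block with key $(1,(v,\beta))$ now completes a witness, a contradiction. So the database is certain.

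Conversely, an assignment $\xi$ defines a repair $\mathbf r_\xi$:

- the $R_0$-block of $(e,i)$ chooses 1 if and only if $\xi(e)=i$;
- the block with key $(0,e)$ chooses $(e,\xi(e))$;
- the block with key $(1,(v,\beta))$ chooses the first $(e,\beta(e))$ with $\beta(e)\neq\xi(e)$, or its first fact if there is none.

Each answer is found by reading at most three bits of $\xi$. For a block of the last kind, we read all three edges at $v$. A strategy therefore gives an algorithm that reads at most three bits per question, and that stops only after it has read all edges at a violated vertex.

Choose $v$ uniformly, and then choose $\xi$ uniformly among the assignments that violate only $v$. Let $\alpha$ assign bits to a set $D$ of edges, and let $(V,E\setminus D)$ have $c$ components. Call a component $X$ *odd* if
$$\sum_{u\in X}\Big(\chi(u)+\sum_{e\in D,\,e\ni u}\alpha(e)\Big)$$
is odd. In every extension of $\alpha$, an odd component contains a violated vertex. A connected graph with $n'$ vertices and $m'$ edges realizes every vector of vertex parities with even sum in exactly $2^{m'-n'+1}$ ways. Hence, if $X$ is the only odd component,
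$$\Pr(\xi\text{ extends }\alpha)=\frac{|X|}{N}\,2^{-(|D|-c+1)}.\tag{2}$$

Now let an adversary supply the first $t=\lceil hN/4\rceil-1$ bits that are read. If the edge is not a bridge of the graph of unread edges, the adversary tosses a fair coin. If it is a bridge of an even component, the adversary keeps both parts even. If it is a bridge of the odd component, the adversary makes a largest part odd.

By expansion, every component that arises has fewer than $N/4$ or more than $3N/4$ vertices. By induction, the unique odd component always has more than $3N/4$ vertices. The violated vertex lies in it, so the algorithm has not stopped.

The adversary produces each of its possible outcomes $\alpha$ with probability $2^{-(|D|-c+1)}$. Summing (2) over these outcomes shows that, on the random $\xi$, the algorithm reads more than $t$ bits with probability at least $3/4$. So the expected number of questions is at least $t/4$. Take the largest even $N$ with $15kN\le n$, and apply Lemma 3. ∎

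## 6 Upper Bounds

The main result of this section is the following.

**Theorem 3.** *Let $q$ be a query with $k$ atoms whose attack graph has no strong cycle. Then*
$$W_q(n)\le k^3\log n+k.$$
*If the attack graph is acyclic, then $W_q(n)\le k$. For fixed $q$, each question can be computed in polynomial time.*

### 6.1 Seeds

In Sections 6.1 and 6.2, $q$ is a nonempty query without strong cycle. Fix a strongly connected component $Q$ of its attack graph that is not attacked from outside, and let $s=|Q|$. Every attack within $Q$ lies on a cycle and is therefore weak. By transitivity,
$$\mathsf{vars}(Q)\subseteq F^\boxplus\quad\text{for every }F\in Q.\tag{3}$$
A *$Q$-block* is a block whose relation name occurs in $Q$.

**Definition 3.** A *seed* is a set $\theta(Q)\subseteq\mathbf{db}$, where $\theta$ is a valuation over $\mathsf{vars}(Q)$ such that $\mathbf{db}$ is certain for $\theta(q\setminus Q)$.

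A seed meets exactly $s$ blocks, each in one fact. If we delete or reduce $Q$-blocks, then the seeds of the new database are exactly the old seeds that it includes, because $q$ has no self-join.

**Lemma 4.** *$\mathbf{db}$ is certain for $q$ if and only if every repair includes a seed.*

The proof, given in the Appendix, uses the exchange argument of [14, 18]. Once a seed $\theta(Q)$ of the true repair is found, we can continue with the smaller query $\theta(q\setminus Q)$. The next lemma is the one place in the search for a seed where weakness is used.

**Lemma 5.** *Let $\mathcal A$ be a set of at least two seeds that all meet a common block. Then there is a block that they all meet, but not all in the same fact.*

**Proof.** Assume that there is no such block. Fix a repair $\mathbf t$. For each seed $\sigma=\theta(Q)$ in $\mathcal A$, extend $\theta$ to a valuation $\theta_\sigma$ with $\theta_\sigma(q\setminus Q)\subseteq\mathbf t$. Let $Y$ be the set of variables on which all $\theta_\sigma$ agree. The common block gives an atom $F\in Q$ with $\mathsf{key}(F)\subseteq Y$.

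Let $H\in q$ satisfy $\mathsf{key}(H)\subseteq Y$. The facts $\theta_\sigma(H)$ are key-equal. If $H\in Q$, they are equal by assumption. If $H\notin Q$, they are equal because they lie in $\mathbf t$. So $\mathsf{vars}(H)\subseteq Y$.

It follows that $F^\boxplus\subseteq Y$. By (3), all seeds in $\mathcal A$ are equal, a contradiction. ∎

In particular, two distinct seeds that meet a common block *conflict*: they contain distinct facts of some block.

**Lemma 6.** *For every block $\mathbf b$, at most $s$ questions suffice either to obtain as answers all facts of a seed that meets $\mathbf b$, or to contradict every seed that meets $\mathbf b$.*

**Proof.** Let $\mathcal A$ be the set of seeds that meet $\mathbf b$ and are not yet contradicted by an answer. While $|\mathcal A|\ge2$, ask a block given by Lemma 5. While $|\mathcal A|=1$, ask a block of the remaining seed that has not yet been asked. Stop when $\mathcal A$ is empty or there is no such block.

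Any seed that belongs to $\mathcal A$ just before the last question meets all blocks asked during this procedure. These blocks are distinct, so there are at most $s$ of them. ∎

We call this procedure *probing* $\mathbf b$. The probe *succeeds* if it finds a seed.

### 6.2 All Cycles are Weak

A certain database is *minimal* if deleting any $Q$-block destroys certainty. The *seed graph* $\Gamma$ has the seeds as vertices, and two seeds are adjacent if they meet a common block.

**Lemma 7.** *Let $\mathbf{db}$ be minimal.*

1. *$\Gamma$ is connected, and every $Q$-block is met by a seed.*
2. *$\Gamma$ has no induced cycle of length greater than $\max(s,3)$.*

**Proof.** (1) Distinct components of $\Gamma$ meet disjoint sets of blocks. If each component could be avoided by a repair, these choices could be combined into a repair without seeds. So there is one component such that every repair includes one of its seeds. By Lemma 4, the $Q$-blocks that this component does not meet can be deleted without destroying certainty. By minimality there are none, and hence there is no other component.

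(2) Let $\sigma_0,\dots,\sigma_{m-1}$ be an induced cycle with $m>\max(s,3)$, with indices taken modulo $m$. Since $m\geq4$, a block is met by at most two of these seeds, and two such seeds are consecutive. Let $X_i$ be the set of blocks met by both $\sigma_i$ and $\sigma_{i+1}$. The sets $X_i$ are nonempty and pairwise disjoint.

Let $U$ be the set of all blocks met by the cycle. We choose one fact from each block in $U$. In a block of $X_i$, take the fact of $\sigma_{i+1}$. In any other block, take the fact of the only seed on the cycle that meets it. Let $\alpha$ be the set of chosen facts.

Let $\tau$ be a seed that does not conflict with $\alpha$. We claim that if $\tau$ meets a block of $\sigma_i$, then it meets a block of $X_i$. This is clear if $\tau=\sigma_i$. Otherwise $\tau$ conflicts with $\sigma_i$ in some block, by Lemma 5. Since $\alpha$ agrees with $\sigma_i$ outside $X_i$, that block lies in $X_i$. This proves the claim.

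A block of $X_i$ is a block of $\sigma_{i+1}$, so the claim can be applied repeatedly. If $\tau$ meets a block of $U$, it therefore meets a block in each of the $m$ sets $X_i$. This is impossible, because $m>s$. So every seed that meets a block of $U$ conflicts with $\alpha$.

By minimality and Lemma 4, the database without the blocks of $U$ has a repair $\mathbf t$ without seeds. Then $\mathbf t\cup\alpha$ is a repair of $\mathbf{db}$ without seeds, contradicting Lemma 4. ∎

For a set $P$ of seeds, let $N[P]$ consist of $P$ and its neighbors in $\Gamma$. Probing all blocks met by $P$ either finds a seed or eliminates all of $N[P]$. We now show that a small $P$ suffices to halve the problem. The proof is the path argument of Gyárfás [10]; see [13] for a related decomposition of graphs without long induced cycles.

**Lemma 8.** *Let $\mathbf{db}$ be minimal, and let $M$ be a nonempty set of $Q$-blocks. There is a set $P$ of at most $p=\max(s-2,1)$ seeds such that every component of $\Gamma-N[P]$ meets at most $|M|/2$ blocks of $M$.*

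**Proof.** Call a set of seeds *heavy* if it meets more than half of the blocks in $M$. Two heavy sets meet a common block, so they share a seed or contain adjacent seeds. In particular, an induced subgraph of $\Gamma$ has at most one heavy component.

We build an induced path $\sigma_1,\sigma_2,\dots$. Write $N_t=N[\{\sigma_1,\dots,\sigma_t\}]$, and let $C_t$ be the heavy component of $\Gamma-N_t$, if there is one. We maintain that $C_{t-1}$ meets $N[\{\sigma_t\}]$. By Lemma 7 we have $C_0=\Gamma$, and $\sigma_1$ can be any seed.

Suppose that $C_t$ exists. It is a proper subset of the connected set $C_{t-1}$. Choose $\sigma_{t+1}\in C_{t-1}\setminus C_t$ with a neighbor in $C_t$. This seed lies in $N_t\setminus N_{t-1}$. It differs from $\sigma_t$, which has no neighbor in $C_t$. So it extends the induced path. The sets $C_t$ shrink, so we reach an index $t$ for which $C_t$ does not exist.

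If $t\le p$, let $P$ be the whole path. Otherwise let $P$ consist of its last $p$ seeds, and let $C=C_{t-1}$. The seed $\sigma_t$ lies outside $C$ and has a neighbor in $C$. The earlier seeds of the path have no neighbor in $C$.

We claim that every seed $\tau\notin C$ with a neighbor in $C$ lies in $N[P]$. Suppose not. Then $\tau$ lies in $N_{t-1}$ but not on the path. Let $j\le t-p$ be the largest index such that $\tau$ is adjacent to $\sigma_j$. Take a shortest path from $\sigma_t$ to $\tau$ whose interior lies in $C$. Its interior is nonempty, since $\tau$ is not adjacent to $\sigma_t$. Together with $\sigma_j,\dots,\sigma_t$, it forms an induced cycle of length at least $p+3>\max(s,3)$. This contradicts Lemma 7 and proves the claim.

Suppose that $\Gamma-N[P]$ has a heavy component $D$. Then $D$ meets $C$ or contains a neighbor of $C$. By the claim and the connectedness of $D$, we get $D\subseteq C$. So $D$ avoids both $N_{t-1}$ and $N[P]$, and $C_t$ exists, a contradiction. ∎

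**Proof of Theorem 3.** We first find a seed of the true repair. Whenever a block is asked, we reduce it to its answer.

If $s=1$, delete $Q$-blocks until the database is minimal. By Lemma 7, a single $Q$-block remains. By Lemma 4, asking it yields a seed.

If $s\ge2$, repeat the following *round* until a probe succeeds.

1. Delete $Q$-blocks until the database is minimal.
2. Apply Lemma 8, with $M$ the set of all remaining $Q$-blocks, to obtain $P$.
3. Probe every block met by $P$.

A round takes at most $ps^2\le s^3$ questions, and the database stays certain. Suppose that all its probes fail. After step 1 of the next round, the remaining seeds form a connected subgraph of $\Gamma-N[P]$ that meets every remaining $Q$-block. So at most half of $M$ remains. A minimal database has at least $s\ge2$ such blocks, so there are at most $\log n$ rounds.

Having found a seed $\theta(Q)$, we continue with $\theta(q\setminus Q)$. The database is certain for this query, which has no strong cycle by Lemma 2. A witness for it, together with the seed, is a witness for $q$.

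The search thus consists of *phases* whose sizes $s$ add up to $k$, and it takes at most $k^3\log n+k$ questions. If the attack graph is acyclic, Lemma 2 shows that every phase has $s=1$.

Finally, seeds and minimal databases can be computed with polynomially many certainty tests for queries without strong cycle. These tests take polynomial time, by [14] or by Corollary 1 below. The set $P$ can be found by exhaustive search. ∎

### 6.3 Terminal and Nonterminal Cycles

For terminal cycles we can determine the leading constant.

**Theorem 4.** *If the attack graph of a query $q$ has exactly $\ell$ cycles, all weak and terminal, then $W_q(n)=\ell\log n+O(1)$.*

**Proof.** By Theorem 3, we may assume $\ell\geq1$. Consider a strongly connected component with several atoms. By Lemma 1, a shortest cycle in it has length 2. This cycle is terminal, so it is the whole component. Thus the cycles are $\ell$ disjoint pairs.

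*Upper bound.* By Lemma 2, at most $\ell$ phases have $s=2$, and the others have $s=1$. It suffices to handle a phase with $s=2$ in $\log n+3$ questions.

Make the database minimal, and join two $Q$-blocks if some seed meets both. The resulting graph $T$ is connected and bipartite. A cycle in $T$ would give an induced cycle of length at least 4 in $\Gamma$, by choosing one seed for each edge. So $T$ is a tree, by Lemma 7. Let it have $N$ vertices.

If $N=2$, ask both blocks. Otherwise ask a block $\mathbf b$ such that every component of $T-\mathbf b$ has at most $N/2$ vertices. The surviving seeds that meet $\mathbf b$ all contain the same fact of $\mathbf b$. By Lemma 5, they also have the same second block. After the database is made minimal again, the new tree therefore has at most $N/2+1$ vertices. Each such question at least halves $N-2$, which gives the bound.

*Lower bound.* Call a variable *private* if it occurs only in the two atoms of one cycle. Replace all other variables by a constant. This turns $q$ into a set of facts together with $\ell$ two-atom queries $q_1,\dots,q_\ell$ that share no variables.

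Each $q_i$ still has a cycle. Indeed, let $F,G$ be its original atoms. Since $F$ attacks only $G$, every variable of $F$ or $G$ outside $F^+$ is private, and one such variable occurs in both atoms. By (1), $\mathsf{key}(G)$ also contains such a variable. So in $q_i$, the dependency of $G$ adds nothing to the key of $F$, and $F$ still attacks $G$. The other direction is symmetric.

For each $q_i$, take the database of Theorem 1 for a path with $m=\lfloor(n-k)/(2\ell)\rfloor$ edges. Form the union of these databases, and add the atoms that became facts. The result is certain for $q$, and its blocks have at most two facts. Choosing one edge in each path gives $m^\ell$ repairs, no two of which share a witness. Every strategy therefore has depth at least $\ell\log m$. ∎

A single larger component can cost more than $\log n$. Following [19], define for $s\ge2$
$$\mathsf C(s)=\{R_1(\underline{x_1},x_2),\dots,R_s(\underline{x_s},x_1)\},\qquad \mathsf{AC}(s)=\mathsf C(s)\cup\{S(\underline{x_1,\dots,x_s})\}.$$
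In both queries the $R_i$-atoms form one strongly connected component, and all cycles are weak.

**Theorem 5.** *If $q$ is $\mathsf C(s)$ or $\mathsf{AC}(s)$, then $W_q(n)\ge(s-1)\log n-O(s\log s)$.*

**Proof.** Let $m=\lfloor n/3\rfloor$, and assume $m\geq6s$. On the vertices $1,\dots,m$, take the edges $i\to i+1$ for $i<m$ and $i\to i-s+1$ for $i\ge s$. Store the edges leaving $i$ in the relation $R_j$ with $j\equiv i\pmod s$.

A closed walk of length $s$ has exactly one backward edge, so it has the form $i,i+1,\dots,i+s-1,i$. For $\mathsf{AC}(s)$, store all these cycles in $S$, each starting at its vertex congruent to 1.

A repair is a word in $\{+,-\}^m$ that starts with $s-1$ plus signs and ends with a minus sign. A witness is an occurrence of $s-1$ plus signs followed by a minus sign. The first minus sign gives a witness, so the database is certain.

An adversary maintains an interval $I$ of positions, initially $\{s,\dots,m-1\}$, with the following properties.

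- All letters to the left of $I$ are fixed to $+$.
- All letters to the right of $I$ are fixed. The first of them is $-$, and no $s-1$ consecutive ones are $+$.
- All asked positions in $I$ were answered $+$, and no $s-1$ consecutive positions in $I$ have been asked.

As long as $|I|\ge s-1$, no witness is known.

A question in $I$ is answered $+$, unless it creates $s-1$ consecutive asked positions in $I$. In that case, let $J\subseteq I$ be the maximal interval of asked positions that contains it. Then $s-1\le|J|\le2s-3$. The adversary keeps the larger of the two parts of $I\setminus J$.

- If this is the right part, it answers $+$ and fixes all discarded positions to $+$.
- If this is the left part, it answers $-$ and also discards the last position of that part, which has not been asked. It fixes all discarded unasked positions to $-$.

If $|I|\ge4s$, the three properties are preserved, and the new interval has length at least $|I|/2-s\ge s$. So $|I|+2s$ shrinks by a factor of at most 2. The interval is therefore replaced at least $\log(m/(6s))$ times before a witness is known. The sets $J$ are disjoint, and each accounts for at least $s-1$ questions. ∎

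### 6.4 A Fixpoint with Logarithmically Many Stages

The algorithm $\mathrm{Cert}_K$ of [7] works on sets of at most $K$ facts. Let $\Delta_0$ contain those sets that include a witness. Obtain $\Delta_{i+1}$ from $\Delta_i$ by adding every such set $T$ with the following property: there is a block $\mathbf b$ such that, for each $A\in\mathbf b$, some subset of $T\cup\{A\}$ is in $\Delta_i$.

If $\emptyset\in\Delta_i$, then asking these blocks gives a strategy of depth at most $i$. In particular, the database is certain.

**Corollary 1.** *Let $q$ be a query without strong cycle, and let $K=5k^3+k$. A database with $n\geq1$ blocks is certain if and only if $\emptyset\in\Delta_i$ for some $i\le2k^3\log n+k$.*

**Proof.** Let the database be certain. Modify the strategy of Theorem 3 as follows. In every second round of a phase, let $M$ be the set of remaining $Q$-blocks that have already been asked, provided that this set is nonempty. The depth is now at most $2k^3\log n+k$.

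Label each node with the facts of the seeds found in completed phases, together with those answers of the current phase whose blocks have not been deleted. Suppose that at most $3s^3$ such answers remain after step 1 of an odd round. Then there are at most $4s^3$ after that round and at most $5s^3$ during the next. After the following deletion step, at most $4s^3/2+s^3=3s^3$ remain. So every label has at most $K$ facts.

The label of a leaf includes a witness. The label of a child is included in the label of its parent together with the new answer. By induction, the label of a node of height $i$ is in $\Delta_i$. The root has label $\emptyset$. ∎

If the attack graph has a cycle, Theorem 1 shows that $\Omega(\log n)$ stages are necessary for every $K$. The proof of Corollary 1 uses only the existence of the strategy, so it also proves anew the tractability result of [14].

## 7 Uncertainty and Probability

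We now give each fact a probability, so that the probabilities in every block add up to 1. The true repair is drawn by choosing from the blocks independently. This is a block-independent-disjoint database [4] whose possible worlds are repairs. The strategy knows the probabilities.

**Definition 4.** $E_q(n)$ is the supremum of the least expected number of questions, taken over all certain databases with at most $n$ blocks and all such probabilities.

It was observed in [19] that the complexity of computing the probability of $q$ does not distinguish weak from strong cycles, since both make the problem ♯**P**-hard. The quantity $E_q(n)$ does distinguish them.

**Lemma 9.** *In the setting of Section 6.1, let $\mathbf{db}$ be certain. For any probabilities, there is a block whose probe succeeds with probability at least $1/(es)$.*

**Proof.** For $s=1$, the proof of Theorem 3 gives a block whose probe always succeeds. Let $s\ge2$. The seeds that meet a block $\mathbf b$ conflict pairwise, so the probe of $\mathbf b$ succeeds with probability exactly
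$$\pi(\mathbf b)=\sum_{\sigma\text{ meets }\mathbf b}\Pr(\sigma\subseteq\mathbf r).$$
Assume that $\pi(\mathbf b)<1/(es)$ for all $\mathbf b$. We follow the usual inductive proof of the Local Lemma [6].

For a set $U$ of $Q$-blocks, let $Z(U)$ be the probability that $\mathbf r$ includes no seed whose blocks all lie in $U$. We show by induction on $|U|$ that
$$Z(U)\ge(1-1/s)\,Z(U\setminus\{\mathbf b\})\quad\text{for all }\mathbf b\in U.\tag{4}$$
Write $U_\sigma$ for the set of blocks met by $\sigma$. By independence,
$$Z(U\setminus\{\mathbf b\})-Z(U)\le\sum_{\sigma:\ \mathbf b\in U_\sigma\subseteq U}\Pr(\sigma\subseteq\mathbf r)\,Z(U\setminus U_\sigma).$$
Applying the induction hypothesis $s-1$ times gives
$$Z(U\setminus U_\sigma)\le(1-1/s)^{-(s-1)}Z(U\setminus\{\mathbf b\})\le e\,Z(U\setminus\{\mathbf b\}).$$
So the sum is at most $Z(U\setminus\{\mathbf b\})/s$, which proves (4).

Since $Z(\emptyset)=1$, the repair includes no seed with positive probability. This contradicts Lemma 4. ∎

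**Theorem 6.** *If the attack graph of a query $q$ has no strong cycle, then $E_q(n)\le ek^2$. For fixed $q$ and rational probabilities, each question can be computed in polynomial time.*

**Proof.** Probe a block that maximizes $\pi(\mathbf b)$. If the probe fails, reduce the asked blocks to their answers and repeat. Conditioned on the answers, the blocks are still independent and the database is still certain. By Lemma 9, the expected number of probes is at most $es$. So a seed $\theta(Q)$ is found with at most $es^2$ questions in expectation.

Only $Q$-blocks have been asked, so the other blocks keep their distribution. By Lemma 2 and induction on $k$, the query $\theta(q\setminus Q)$ needs at most $e(k-s)^2$ further questions in expectation. The total is at most $ek^2$. Each $\pi(\mathbf b)$ is a sum over polynomially many seeds. ∎

**Theorem 7.** *If the attack graph of a query $q$ has a strong cycle, then $E_q(n)=\Omega(\log n/\log\log n)$, even if all repairs are equally likely.*

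**Proof.** Let $d\ge2$, and take sets $A$ and $B$ with $|A|=d^2(d-1)+1$ and $|B|=d^2$. Let $\mathcal T$ contain all triples $(a,b,c)$ in which $b\in B$, $c$ is a $d$-element subset of $A$, and $a\in c$. Then $|\mathcal T|\le d^{3d+3}$. In $\mathbf{db}_0(\mathcal T)$, every $R_0$-block has $d^2$ facts and every $S_0$-block has $d$ facts.

In any repair, some $d$ elements of $A$ choose the same value $b$. If $c$ is the set of these elements, every fact with key $(b,c)$ completes a witness. So the database is certain.

Call an answer $R_0(\underline a,b)$ *lucky* if $b$ occurs in an earlier answer. Call an answer $S_0(\underline{b,c},a)$ *lucky* if $R_0(\underline a,b)$ is an earlier answer. A strategy cannot stop before a lucky answer.

Suppose that fewer than $d$ questions have been asked and no answer was lucky. A new $R_0$-answer is lucky with probability at most $d/d^2$. A new $S_0$-answer is lucky with probability at most $1/d$, because at most one earlier $R_0$-answer has the relevant value $b$.

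So the strategy stops within $\lfloor d/2\rfloor$ questions with probability at most $1/2$, and its expected cost is at least $d/4$. Take the largest $d$ with $kd^{3d+3}\le n$, and apply Lemma 3. ∎

No larger lower bound holds for all queries with a strong cycle. The following proposition, proved in the Appendix, contrasts with $W_{q_0}(n)=\Theta(n)$.

**Proposition 1.** $E_{q_0}(n)=\Theta(\log n/\log\log n)$.

## 8 Discussion

For a fixed Boolean conjunctive query without self-join, the results are as follows.

| Attack graph | Worst case $W_q(n)$ | Known independent probabilities $E_q(n)$ |
|---|---|---|
| acyclic | at most $k$ | at most $k$ |
| cyclic, all cycles weak | $\Theta(\log n)$ | at most $ek^2$ |
| some strong cycle | $\Theta(n)$ | $\Omega(\log n/\log\log n)$ |

Three questions remain open.

First, the coefficient of $\log n$ is determined here only when all cycles are terminal. For $\mathsf C(s)$ and $\mathsf{AC}(s)$, our proofs place it between $s-1$ and $s^3$.

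Second, we have determined the growth of $E_q(n)$ for only one query with a strong cycle. A classification of the others may reveal differences among queries for which $\mathsf{CERTAINTY}(q)$ is **coNP**-complete.

Third, our definition of seeds relies on the absence of self-joins. We do not know which growth rates $W_q(n)$ can have when relation names are repeated.

## Appendix A: Proofs of Section 5

**Proof of Lemma 3.** By Lemma 1, choose atoms with $F\rightsquigarrow G\rightsquigarrow F$, where $F\rightsquigarrow G$ is strong if there is a strong cycle. For a triple $t=(a,b,c)$ and a variable $u$, let $\Theta_t(u)$ be obtained from $t$ as follows:

- replace $a$ by $\bot$ if $u\in G^+$;
- replace $b$ by $\bot$ if $u\in F^+$;
- replace $c$ by $\bot$ if $u\in F^\boxplus$.

We say that $u$ *shows* the coordinates that are not replaced. Let $\mathbf{db}=\bigcup_{t\in\mathcal T}\Theta_t(q)$.

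Let $H\notin\{F,G\}$. Each of $G^+$, $F^+$ and $F^\boxplus$ is closed under $\mathsf{key}(H)\to\mathsf{vars}(H)$. So every coordinate shown in $H$ is shown in its key, and the blocks of $H$ are singletons.

By (1), the key of $F$ shows exactly $a$, and the whole atom $F$ shows exactly $a$ and $b$. Likewise, the key of $G$ shows $b$ but not $a$, and the whole atom $G$ shows $a$. If $F\rightsquigarrow G$ is strong, the key of $G$ also shows $c$. Otherwise $c$ is the same in all triples. Hence
$$f(R_0(\underline a,b))=\Theta_t(F),\qquad f(S_0(\underline{b,c},a))=\Theta_t(G)$$
defines an injection that satisfies item 1. A repair that contains $\Theta_t(F)$ and $\Theta_t(G)$ includes $\Theta_t(q)$, which gives item 2.

For item 3, let $\mu(q)\subseteq\mathbf{db}$. For each atom $H$, choose $t_H\in\mathcal T$ with $\mu(H)=\Theta_{t_H}(H)$. If two atoms share a variable outside $F^+$, their triples have the same second coordinate. Following the attack $F\rightsquigarrow G$, we find that $t_F$ and $t_G$ have the same second coordinate. Following $G\rightsquigarrow F$, we find that they have the same first coordinate. So $\{\mu(F),\mu(G)\}$ is the image of a witness for $q_0$. ∎

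## Appendix B: Proofs of Section 6

**Proof of Lemma 4.** A repair that includes a seed satisfies $q$, by the definition of a seed.

Conversely, let $\mathbf{db}$ be certain and let $\mathbf r$ be a repair. Let $\mathcal R$ be the set of repairs that agree with $\mathbf r$ on all $Q$-blocks. For $\mathbf s\in\mathcal R$, let $\mathrm{Ans}(\mathbf s)$ be the nonempty set of valuations $\theta$ over $\mathsf{vars}(Q)$ such that $\mathbf s$ satisfies $\theta(q)$. Among these sets, choose one that is minimal under inclusion, call it $L$, and fix $\theta\in L$.

We show that every $\mathbf t\in\mathcal R$ satisfies $\theta(q)$. Since $q$ has no self-join, it then follows that $\theta(Q)$ is a seed included in $\mathbf r$.

Choose $\mathbf s\in\mathcal R$ with $\mathrm{Ans}(\mathbf s)=L$ and with $|\mathbf s\cap\mathbf t|$ as large as possible. Extend $\theta$ to a valuation $\mu$ with $\mu(q)\subseteq\mathbf s$. Suppose that $\mu(F)\notin\mathbf t$ for some atom $F$. Then $F\notin Q$. Obtain $\mathbf s'\in\mathcal R$ from $\mathbf s$ by replacing $\mu(F)$ with the key-equal fact $B$ of $\mathbf t$.

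We claim that $\mathrm{Ans}(\mathbf s')\subseteq L$. Let $\nu(q)\subseteq\mathbf s'$. If $\nu(F)\ne B$, then $\nu(q)\subseteq\mathbf s$, and there is nothing to prove. Otherwise $\mu$ and $\nu$ agree on $\mathsf{key}(F)$. Both map $q\setminus\{F\}$ into the repair $\mathbf s$, so they agree on $F^+$.

Let $q_F$ consist of $F$ and the atoms that it attacks. Every variable shared by $q_F$ and $q\setminus q_F$ lies in $F^+$. So there is a valuation that equals $\mu$ on the variables of $q_F$ and equals $\nu$ on those of $q\setminus q_F$. It maps $q$ into $\mathbf s$. Since $Q$ is disjoint from $q_F$, it agrees with $\nu$ on $\mathsf{vars}(Q)$. This proves the claim.

By minimality, $\mathrm{Ans}(\mathbf s')=L$. But $\mathbf s'$ shares more facts with $\mathbf t$ than $\mathbf s$ does, a contradiction. Hence $\mu(q)\subseteq\mathbf t$. ∎

## Appendix C: Proofs of Section 7

**Proof of Proposition 1.** The lower bound is Theorem 7. For the upper bound, let $d\ge3$ be the least integer with $(2/d)^{d/2}<1/n$. Then $d=O(\log n/\log\log n)$.

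We show that in every certain database with at most $n$ blocks, two questions can find a witness with probability at least $1/(2d)$. Repeating such attempts, conditioned on the earlier answers, takes at most $4d$ questions in expectation.

Assume that there is no such attempt. Call $R_0(\underline a,b)$ the *partner* of $S_0(\underline{b,c},a)$, and give it probability 0 if it is not in the database. Call an $R_0$-fact *hot* if it is the partner of a fact of probability at least $1/d$.

The hot facts of each $R_0$-block have total probability less than $1/2$. Otherwise we could ask that block and, if the answer is hot, ask the block of a fact that makes it hot.

Independently draw a fact from every $R_0$-block, conditioned on not being hot. The conditioning at most doubles each probability. Fix an $S_0$-block, and consider the event that the partners of all its facts are drawn. If the block has a fact of probability at least $1/d$, this event is impossible.

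Otherwise, consider the attempt that asks this block and then the block of the partner of the answer. It succeeds with probability less than $1/(2d)$. So the facts whose partners have probability at least $1/d$ have total probability less than $1/2$. Each fact of the block has probability less than $1/d$, so more than $d/2$ of its facts have partners of probability less than $1/d$. These partners have distinct keys. The event therefore has probability at most $(2/d)^{d/2}<1/n$.

By the union bound, there is a draw in which every $S_0$-block has a fact whose partner was not drawn. Choosing these facts gives a repair without a witness, a contradiction. ∎
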